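# On the Optimization Landscape of Space-Filling Surfaces: Two Parameters Suffice to Train without Spurious Local Minima on Most Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximation scheme that fits far more data than it has parameters is commonly expected to pay for this with spurious local minima. We show that, for typical training data, it need not. For every $n\ge4$, every probability distribution on training sets with $n$ distinct inputs, and every $\delta>0$, we construct a scheme that depends analytically on two parameters and has the following properties with probability at least $1-\delta$. All stationary points of the squared loss are nondegenerate saddle points, all approximate second-order stationary points have nearly zero loss, and gradient flow drives the loss to zero from almost every initial point. The same holds for every distribution of targets in a separable Hilbert space of dimension at least four, and there the scheme can be chosen to have a dense image. The construction combines Nikodym sets with lacunary harmonic maps. We also show that one parameter does not suffice, that $\delta=0$ is impossible in general, and that the expected trade-off does hold in two weaker senses: for first-order stationarity at almost every label vector, and for the mean number of spurious local minima under weight decay.

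## 1. Introduction

This paper is concerned with training problems
$$
\min_{\alpha\in\mathbb R^m}\ \frac1{2n}\sum_{k=1}^n\big(\psi(\alpha,x_k)-y_k\big)^2 \tag{1}
$$
in which the number $m$ of parameters is much smaller than the number $n$ of samples $(x_k,y_k)\in\mathbb R^d\times\mathbb R$. Write $\Psi(\alpha):=\psi(\alpha,\cdot)$, let $S$ be the operator that evaluates a function at the inputs, and collect the labels in a vector $y$. With a suitably scaled Euclidean norm, (1) becomes
$$
\min_{\alpha\in\mathbb R^m}\ \tfrac12\|S\Psi(\alpha)-y\|^2. \tag{2}
$$

We ask whether expressiveness alone, without any assumption on the architecture, forces (2) to have a bad landscape for typical data. Our main result is that it does not. If the data are drawn from any given distribution and an arbitrarily small failure probability is accepted, then $m=2$ parameters suffice to fit the labels to arbitrary accuracy with a loss that has no spurious local minima and no spurious basins, however large $n$ is. We complement this with lower bounds that are valid for all smooth schemes.

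Section 2 surveys the results and the literature. Section 3 fixes the setting, and Section 4 explains the mechanism on a model function. Section 5 contains the proofs. Section 6 specializes the results to fixed inputs, to targets in function spaces, and to random inputs. Section 7 discusses limitations.

## 2. Main Results and Their Relation to Earlier Work

### 2.1 Background

Landscapes without spurious minima or valleys are known for models with special algebraic structure (Kawaguchi, 2016; Furman et al., 2026) and for networks with at least as many parameters as samples (Venturi et al., 2019; Ge et al., 2019). For many common activation functions, on the other hand, spurious local minima provably occur (Yun et al., 2019; Ding et al., 2019). Under mild assumptions, they occur for all nonaffine targets if the activations have an affine segment (Christof and Kowalczyk, 2024).

Christof (2021) proposed to explain such results independently of the architecture, as the price of expressiveness. He measures expressiveness by the squared worst-case distance $\Theta$ between a unit label vector and the image of the scheme. For conic schemes with $\Theta<1$, he derives instabilities, saddle points, or spurious minima for certain labels. In his Section 7, he places nonlinear schemes on a spectrum between linear schemes, which need many parameters and have ideal landscapes, and space-filling curves, which need one parameter and have very bad landscapes. He argues that the curse of dimensionality reappears in the loss surface in this way, and he leaves a probabilistic analysis for future work.

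### 2.2 Summary of the Theorems

Our main result shows that this spectrum does not describe typical data.

- **(Two Parameters Suffice)** For every data distribution and every $\delta>0$, there is an analytic scheme with $m=2$ whose loss, with probability at least $1-\delta$, has no local minima, satisfies a uniform strict saddle property, and is driven to zero by gradient flow from almost every initial point. (See Theorem 13 and Corollaries 18 and 20.)

- **(A Random Offset Replaces the Distribution)** For fixed inputs, one two-parameter scheme with a frozen random offset has these properties with probability at least $1-\delta$ for *each* label vector in a given ball. (See Corollary 19.)

The remaining results concern arbitrary $C^2$-schemes with $m<n$.

- **(Sharpness)** Neither $m=1$ nor, in general, $\delta=0$ is possible. (See Proposition 15.)

- **(Stationary Points Cannot Be Avoided)** For almost every label vector, the loss has a stationary point with positive loss, possibly at infinity. (See Theorem 16.)

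- **(The Trade-Off Holds in the Mean)** If $n>m(m+3)/2$ and the scheme has accuracy $\varepsilon$, then the expected number of spurious local minima under small weight decay is at least $5^{-n}\varepsilon^{-(n-m(m+3)/2)}$. (See Theorem 17.)

### 2.3 Contribution and Comparison with the Literature

The closest earlier result is due to Yarotsky (2024). For every probability measure on $\mathbb R^n$, he constructs a $C^\infty$-scheme with two parameters for which gradient flow, *started at the origin*, learns the target with probability at least $1-\delta$. The idea of using two parameters and giving up a small set of targets is his. His theorem controls one trajectory per target and says nothing about the rest of the landscape. Theorem 13 controls the whole parameter plane, including its behavior at infinity. It also covers infinite-dimensional targets and random inputs, and it yields an analytic scheme. For $n\ge4$, his theorem follows from Corollary 18 by Fubini's theorem and a shift of the parameter.

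Control at infinity matters because local minima can always be removed by auxiliary parameters that merely move them to infinity (Sohl-Dickstein and Kawaguchi, 2019). Our strict saddle property, a variant of that of Ge et al. (2015), excludes this. We know of no earlier scheme that has this property on a set of labels of positive measure with a number of parameters independent of $n$.

The proof adapts two classical ideas. The first is the existence of null sets that contain a punctured hyperplane through every point (Nikodym, 1927; Davies, 1952; Falconer, 1986). Lemmas 6 and 7 are a finite version of this fact, proved by the usual Venetian blind method. The second is the repeated addition of rapidly rotating discs, as in Nash (1954) and in constructions of complete bounded complex curves and minimal surfaces (Jones, 1979; Alarcón and Forstnerič, 2015). The new point is that the discs can be oriented along a Nikodym set, so that they create only saddle points for most labels simultaneously.

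As for the lower bounds, Proposition 15 is a landscape version of two observations of Yarotsky (2024). Theorem 16 uses the Borsuk–Ulam theorem, as do DeVore et al. (1989) and Yarotsky (2024). Theorem 17 moves the labels orthogonally to all first and second derivatives of the scheme. This device appears in the theory of tight immersions (Kuiper, 1970) and in Christof (2021, Section 5.3), and we combine it with a Kac–Rice count.

## 3. Setting, Notation, and Preliminaries

We treat all applications in one abstract setting.

**Assumption 1 (Standing Assumptions)**

- $Y$ is a real separable Hilbert space and $E$ is a real Banach space.
- $E_1\subset E_2\subset\dots$ are finite-dimensional subspaces of $E$ with dense union.
- $(\Omega,\mathbb P)$ is a probability space. For each $\omega\in\Omega$, we are given $y_\omega\in Y$ and a linear map $S_\omega\colon E\to Y$ with norm at most one and dense range. The maps $\omega\mapsto y_\omega$ and $\omega\mapsto S_\omega u$, $u\in E$, are measurable.
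- For each $N$, the restriction $S_\omega|_{E_N}$ takes only finitely many values as $\omega$ varies. Moreover, $\dim S_\omega E_1\ge4$ for all $\omega$.

The basic example is $E=Y$ and $S_\omega=\mathrm{Id}$. We call an event *bounded* if $\|y_\omega\|$ is bounded on it. We identify $\mathbb R^2$ with $\mathbb C$ and denote the unit circle by $\mathbb T$.

**Definition 2 (Abbreviations)** For $u,v\in E$ and $\Psi\colon\mathbb R^m\to E$, we set
$$
R_\omega(u):=S_\omega u-y_\omega,\qquad f_\omega:=\tfrac12\|R_\omega\|^2,\qquad f_\omega'(u)v=(R_\omega(u),S_\omega v),\qquad L_\omega:=f_\omega\circ\Psi .
$$
We write $y_\omega^N$ for the orthogonal projection of $y_\omega$ onto $S_\omega E_N$, and $r_\omega^N(u):=\|S_\omega u-y_\omega^N\|$. The complexification $E^{\mathbb C}$ carries the norm $\|Z\|:=\max_{|\zeta|\le1}\|\operatorname{Re}(\zeta Z)\|$, and $f_\omega'(u)$ is extended to it complex-linearly.

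The density assumptions give $y_\omega^N\to y_\omega$. The maps $R_\omega$ and $r_\omega^N$ are $1$-Lipschitz, and
$$
|f_\omega'(u)Z|\le\|R_\omega(u)\|\,\|Z\|,\qquad |f_\omega'(u)Z-f_\omega'(\tilde u)Z|\le\|u-\tilde u\|\,\|Z\|. \tag{3}
$$
For $u,v\in E_N$, we also have
$$
f'_\omega(u)v=(S_\omega u-y^N_\omega,S_\omega v),\qquad |f_\omega'(u)v|\le r_\omega^N(u)\|v\|. \tag{4}
$$

**Definition 3 (Benign Landscapes)** Let $\gamma\ge0$. A point $\alpha$ is a *second-order $\gamma$-stationary point* ($\gamma$-SOSP) of $L\in C^2(\mathbb R^m)$ if $|\nabla L(\alpha)|\le\gamma$ and $\nabla^2L(\alpha)\succeq-\gamma\,\mathrm{Id}$. A family of nonnegative $C^2$-functions is *benign* if, for every $\varepsilon>0$, there is a $\gamma>0$ such that $L(\alpha)\le\varepsilon$ holds for every member $L$ and every $\gamma$-SOSP $\alpha$ of $L$.

This condition is never vacuous, because weight decay produces $\gamma$-SOSPs for every $\gamma>0$.

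**Lemma 4 (Weight Decay and Approximate Stationarity)** *Let $0\le L\in C^2(\mathbb R^m)$, $\nu>0$, and $\beta\in\mathbb R^m$. Let $\alpha$ be a local minimizer of the coercive function $L+\frac\nu2|\cdot-\beta|^2$ with objective value at most $M$. Then $|\alpha-\beta|\le\sqrt{2M/\nu}$, and $\alpha$ is a $\gamma$-SOSP of $L$ for $\gamma=\max(\nu,\sqrt{2M\nu})$.*

**Proof** We have $\nu|\alpha-\beta|^2\le2M$, $\nabla L(\alpha)=-\nu(\alpha-\beta)$, and $\nabla^2L(\alpha)\succeq-\nu\,\mathrm{Id}$. ∎

## 4. A Model Problem That Shows the Mechanism

This section is motivation only. Let $E=Y=\mathbb R^n$, and suppose that a map $F$ on the closed unit disc has been constructed. To enlarge its image, we add a term $\operatorname{Re}(z^\lambda Z)$ with a small $Z\in\mathbb C^n$ and a large integer $\lambda$. This term is negligible away from $\mathbb T$. Near a point $z_0\in\mathbb T$, the new loss resembles, up to a constant,
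$$
g(z)=\operatorname{Re}(Az)+\operatorname{Re}(pz^\lambda),\qquad p=(F(z_0)-y,Z),
$$
where $A$ represents the old gradient. If $A\neq0$ and $p\ne0$, then the stationary points of $g$ solve $\lambda pz^{\lambda-1}=-A$ and are nondegenerate saddle points. For large $\lambda$, none of them lies on $\mathbb T$, so the step can be repeated.

The argument fails if $p=0$, that is, if $y$ lies in a certain affine subspace of codimension two through $F(z_0)$. The final surface has to approach most points of $\mathbb R^n$, so such subspaces pass close to most points. Yet their union has to have small measure. Nikodym sets make this possible, provided $Z$ is allowed to vary along $\mathbb T$.

Finally, the disc has to be stretched onto the plane without making the gradients too small. We therefore construct the stretching map $\Phi$ together with $F$.

## 5. Construction and Proofs in the Abstract Setting

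Assumption 1 is in force in Sections 5.1 to 5.3. Until the last step of the proof of Theorem 13, we also assume the following.

**Assumption 5 (Diffuse Labels)** For every $N$ and every value $T$ of $S_\omega|_{E_N}$, the law of $y_\omega^N$ on the event $\{S_\omega|_{E_N}=T\}$ is absolutely continuous with respect to the Lebesgue measure on $TE_N$.

### 5.1 Directions That Detect Most Label Vectors

We first construct a family of hyperplanes that covers a large interval over a given cube and very little away from it.

**Lemma 6 (Venetian Blinds)** *Let $Q\subset\mathbb R^l$ be a closed cube, $Q^*$ the concentric open cube with twice the side length, $K\subset\mathbb R^l$ a nonempty compact set, and $M,\theta,\eta>0$. Then there is a compact set $\mathcal A$ of affine functions $a\colon\mathbb R^l\to\mathbb R$ with $|\nabla a|\le\theta$ such that $\mathcal A(\xi):=\{a(\xi)\mid a\in\mathcal A\}$ contains $[-M,M]$ for all $\xi\in Q$ and has measure at most $\eta$ for all $\xi\in K\setminus Q^*$.*

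**Proof** Since $\theta$ is arbitrary, we may assume $Q=[-1,1]^l$. Let $h_1,\dots,h_{2l}$ be the functions $1\pm\xi_i$. They are nonnegative on $Q$, and at each point outside $Q^*$ one of them is at most $-1$. Set $g_0:=1$ and $g_i:=g_{i-1}+(1+\max_K|g_{i-1}|)h_i$. For every $\xi\in K\setminus Q^*$, we have $g_0(\xi)>0$ and $g_i(\xi)<0$ for some $i$. A fine subdivision of the polygonal path $g_0,\dots,g_{2l}$ therefore yields affine functions $\varphi_0,\dots,\varphi_J$ with $\varphi_0\equiv1$ and
$$
\varphi_0\le\varphi_1\le\dots\le\varphi_J\ \text{ on }Q,\qquad \min_j|\varphi_j|\le\frac{\eta}{4M}\ \text{ on }K\setminus Q^*. \tag{5}
$$

We define sets $\mathcal A_j$, each a union of $n_j$ segments of the form $\{a+s\varphi_j\mid0\le s\le2M/n_j\}$. Let $n_0=1$, and let $\mathcal A_0$ consist of the constants in $[-M,M]$. Given $\mathcal A_j$, choose an integer $P\ge1$, set $n_{j+1}:=Pn_j$ and $h:=2M/n_{j+1}$, and replace each segment by the $P$ segments
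$$
\{a+ih\varphi_j+s\varphi_{j+1}\mid0\le s\le h\},\qquad i=0,\dots,P-1 .
$$
By (5), $\mathcal A_{j+1}(\xi)\supset\mathcal A_j(\xi)$ for $\xi\in Q$. We take $P$ so large that every element of $\mathcal A_{j+1}$ lies within $2^{-j-1}\min(\theta,\eta/(4n_j))$ of $\mathcal A_j$ in the norm $|\nabla a|+\max_K|a|$.

Every element of $\mathcal A:=\mathcal A_J$ then lies within $\min(\theta,\eta/(4n_j))$ of $\mathcal A_j$, for every $j$. The case $j=0$ gives $|\nabla a|\le\theta$. For $\xi\in K\setminus Q^*$, choose $j$ with $|\varphi_j(\xi)|\le\eta/(4M)$. Then $\mathcal A_j(\xi)$ consists of $n_j$ intervals of total length at most $\eta/2$, so $\mathcal A(\xi)$ has measure at most $\eta$. ∎

**Lemma 7 (A Nikodym Set with a Margin)** *Let $\mu$ be a finite, absolutely continuous measure on a Euclidean space $V$ with $\dim V\ge2$. Let $v_0\in V\setminus\{0\}$ and $\varepsilon,\theta,\eta>0$. Then there are $w>0$ and a Borel set $B$ with $\mu(B)\le\eta$ such that every $p\in V$ admits a $v$ with $|v-v_0|\le\theta$ and*
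$$
|(p-y,v)|\ge w|p-y|\qquad\text{for all }y\in V\setminus B\text{ with }|p-y|\ge\varepsilon .
$$

**Proof** We may assume $V=\mathbb R^l\times\mathbb R$, $v_0=(0,1)$, and $\theta\le1$. Choose $M_0>0$ with $\mu(|y|>M_0)\le\eta/2$. Set $M:=4M_0/\theta$, and let $K$ be the closed ball of radius $M$ about the origin of $\mathbb R^l$. Cover $K$ by finitely many cubes $Q$ with $\operatorname{diam}Q^*\le\varepsilon/4$, and let $\mathcal A_Q$ be as in Lemma 6. By Fubini's theorem and absolute continuity, these families can be chosen such that the compact set
$$
B_0:=\bigcup_Q\{(\xi,a(\xi))\mid a\in\mathcal A_Q,\ \xi\in K\setminus Q^*\}
$$
satisfies $\mu(B_0)\le\eta/4$. For some $\sigma\in(0,\varepsilon/2]$, its $\sigma$-neighborhood has $\mu$-measure at most $\eta/2$. Let $B$ be the union of this neighborhood and $\{|y|>M_0\}$.

If $|p|>M$, then one of the vectors $v=v_0\pm\theta p/|p|$ satisfies $|(p,v)|\ge\theta|p|$. For $y\notin B$, we have $|(y,v)|\le2M_0\le\theta|p|/2$ and $|p-y|\le 2|p|$. Hence $|(p-y,v)|\ge\theta|p-y|/4$.

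If $p=(\xi_0,t_0)$ satisfies $|p|\le M$, choose $Q\ni\xi_0$ and $a\in\mathcal A_Q$ with $a(\xi_0)=t_0$, and set $v:=(-\nabla a,1)$. Let $y=(\xi,t)\notin B$ with $|p-y|\ge\varepsilon$. Then $(y-p,v)=t-a(\xi)$. For $\xi\notin Q^*$, this has modulus at least $\sigma$ by the definition of $B$. For $\xi\in Q^*$, we have $|t-t_0|\ge3\varepsilon/4$ and $|a(\xi)-t_0|\le\varepsilon/4$, so the modulus is again at least $\sigma$. Thus $w:=\min(\theta/4,\sigma/(2M))$ works. ∎

The freedom to choose $v$ close to a prescribed vector lets us serve finitely many operators at once.

**Lemma 8 (Detecting Directions)** *Let $N\in\mathbb N$ and $\varepsilon,\theta,\eta>0$. There are $w>0$ and an event $G$ with $\mathbb P(G)\ge1-\eta$ such that, for all $u,v_0\in E_N$ with $\|v_0\|\le1$, there is a $v\in E_N$ with $\|v-v_0\|\le\theta$ and*
$$
|f_\omega'(u)v|\ge w\,r_\omega^N(u)\qquad\text{for all }\omega\in G\text{ with }r_\omega^N(u)\ge\varepsilon . \tag{6}
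$$

**Proof** Let $T_1,\dots,T_J$ be the values of $S_\omega|_{E_N}$. Fix $j$ and a tolerance $\theta_j>0$. Take a finite $\theta_j/2$-net of the ball of radius two in $E_N$ that avoids $\ker T_j$. For each net point $\hat v$, apply Lemma 7 in $T_jE_N$ to the vector $T_j\hat v$ and the measure from Assumption 5, with small tolerances. Use the result at $p=T_ju$, and lift the perturbation of $T_j\hat v$ to $E_N$ by a linear right inverse of $T_j$. By (4), this gives $w_j>0$ and an exceptional event of probability at most $\eta/J$ with the following property. For every $u\in E_N$, every vector of norm at most two can be moved by at most $\theta_j$ so that (6) holds with the constant $w_j$ for the nonexceptional $\omega$ with $S_\omega|_{E_N}=T_j$.

Choose $\theta_1:=\min(\theta,1)/2$ and $\theta_{j+1}:=\min(\theta_j,w_j)/4$. Starting from $v_0$, perform these moves for $j=1,\dots,J$ in turn. The total displacement is at most $\min(\theta,1)$, and the moves after the $j$-th add up to at most $w_j/3$. By (4), the final vector satisfies (6) with $w:=\min_jw_j/2$. ∎

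These directions need not depend continuously on $u$. Along a loop, we obtain a continuous choice by letting the real and imaginary parts of a complex vector take turns.

**Lemma 9 (Detecting Fields along Loops)** *Let $N\in\mathbb N$ and $\varepsilon,\theta,\eta>0$. There are $w>0$ and a bounded event $G$ with $\mathbb P(G)\ge1-\eta$ and the following property. For all continuous $\Gamma\colon\mathbb T\to E_N$ and $Z_0\colon\mathbb T\to E_N^{\mathbb C}$ with $\|Z_0\|\le1$, there is a Laurent polynomial $Z$ with coefficients in $E_N^{\mathbb C}$ such that $\|Z-Z_0\|\le\theta$ on $\mathbb T$ and*
$$
|f_\omega'(\Gamma(z))Z(z)|\ge w\qquad\text{for all }z\in\mathbb T,\ \omega\in G\text{ with }r_\omega^N(\Gamma(z))\ge\varepsilon .
$$

**Proof** Lemma 8 with $(\varepsilon/2,\theta/8,\eta/2)$ gives $w_0$ and an event, which we shrink to a bounded event $G$. Divide $\mathbb T$ into consecutive closed arcs $I_1,\dots,I_{2J}$ of equal length with midpoints $z_j$. Let $v_j$ be the vector from Lemma 8 for $u=\Gamma(z_j)$, where $v_0=\operatorname{Re}Z_0(z_j)$ for even $j$ and $v_0=\operatorname{Im}Z_0(z_j)$ for odd $j$.

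Define a continuous map $\tilde Z$ as follows. Its real part equals $v_j$ on each even arc $I_j$ and is interpolated linearly on the odd arcs. Its imaginary part equals $v_j$ on each odd arc $I_j$ and is interpolated linearly on the even arcs. For large $J$, uniform continuity gives $\|\tilde Z-Z_0\|\le\theta/2$. Also for large $J$, the conditions $z\in I_j$, $\omega\in G$, and $r_\omega^N(\Gamma(z))\ge\varepsilon$ imply $r_\omega^N(\Gamma(z_j))\ge\varepsilon/2$ and, by (3),
$$
|f_\omega'(\Gamma(z))\tilde Z(z)|\ge|f_\omega'(\Gamma(z))v_j|\ge\frac{w_0\varepsilon}2-(1+\theta)\|\Gamma(z)-\Gamma(z_j)\|\ge\frac{w_0\varepsilon}3 .
$$
Since $R_\omega(\Gamma(z))$ is bounded on $G\times\mathbb T$, every sufficiently accurate uniform approximation $Z$ of $\tilde Z$ by a trigonometric polynomial satisfies the claim with $w:=w_0\varepsilon/4$. ∎

It is essential below that $w$ and $G$ do not depend on $\Gamma$.

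### 5.2 Enlarging a Surface without Creating Local Minima

We consider pairs $(F,\Phi)$ of $C^2$-maps on a disc, with values in $E$ and $\mathbb C$, respectively. The final scheme will be $\Psi=F\circ\Phi^{-1}$. The next definition expresses the absence of bad SOSPs in the variable $z$.

**Definition 10 (Tests and Twists)** A *test* is a triple $(G,\gamma,\varepsilon)$ with a bounded event $G$, $\gamma\in\{0,1\}$, and $\varepsilon\ge0$. Given a pair, we set $\ell_\omega:=f_\omega\circ F$ and
$$
\begin{aligned}
d_0&:=\varepsilon-\|R_\omega(F)\|,\\
d_1&:=|\nabla\ell_\omega|-\gamma|D\Phi|,\\
d_2&:=-\operatorname{eig}_{\min}(\nabla^2\ell_\omega)-\gamma|D\Phi|^2-\gamma|D^2\Phi|,
\end{aligned}
$$
where derivatives are measured in operator norms. The *margins* of the pair are the functions
$$
\Delta_1:=\inf_{\omega\in G}\max(d_0,d_1),\qquad\Delta_2:=\inf_{\omega\in G}\max(d_0,d_1,d_2).
$$
A polynomial pair *passes the test on* $[\varrho,1]$ if $\Delta_2>0$ for $\varrho\le|z|\le1$ and $\Delta_1>0$ on $\mathbb T$.

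Let $Z$ be a Laurent polynomial with coefficients in $E^{\mathbb C}$, and let $c>0$. For large even $\lambda$, the *twist* with data $(Z,c)$ and frequency $\lambda$ replaces a polynomial pair by the polynomial pair
$$
F_\lambda(z):=F(z)+\operatorname{Re}(z^\lambda Z(z)),\qquad\Phi_\lambda(z):=\Phi(z)+c|z|^\lambda z .
$$
The data are *admissible* for a test if there is a $\kappa>0$ such that
$$
\max\big(\varepsilon-\|R_\omega(u)\|,\ |f_\omega'(u)Z(z)|-\gamma c\big)\ge\kappa \tag{7}
$$
for all $\omega\in G$, all $z\in\mathbb T$, and all $u=F(z)+\operatorname{Re}(\zeta Z(z))$ with $|\zeta|\le1$.

Clearly $\Delta_1\le\Delta_2$. The number $\Delta_j(z)$ is a function of the derivatives of $(F,\Phi)$ at $z$ of orders $0,\dots,j$. Since $G$ is bounded and $\|S_\omega\|\le1$, this function is Lipschitz on bounded sets. In particular, $\Delta_j$ is continuous, and its positivity on a compact set survives $C^j$-small perturbations of the pair.

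**Lemma 11 (Effect of One Twist)** *Let $(Z,c)$ be admissible for a polynomial pair and a test. For all sufficiently large even $\lambda$, the following is true:*

*i) The pair $(F_\lambda,\Phi_\lambda)$ satisfies $\Delta_1>0$ for $1/4\le|z|^\lambda\le1$.*

*ii) If $(F,\Phi)$ passes the test on a given interval $[\varrho,1]$, then so does $(F_\lambda,\Phi_\lambda)$.*

**Proof** Write $\tau:=|z|^\lambda$, fix $b\in(0,1]$, and consider the layer $\Lambda:=\{|z|\le1,\ \lambda\tau\ge b\}$. On $\Lambda$, we have $1-|z|\le\lambda^{-1}\log(\lambda/b)\to0$. The following Landau symbols refer to $\lambda\to\infty$ and are uniform in $z\in\Lambda$ and $\omega\in G$. With $\hat z:=z/|z|$, $u:=F(\hat z)+\operatorname{Re}(z^\lambda Z(\hat z))$, and $H(z):=z^\lambda Z(z)$, we have
$$
F_\lambda(z)=u+o(1),\quad H'(z)=\lambda z^{\lambda-1}(Z(\hat z)+o(1)),\quad H''(z)=\lambda^2z^{\lambda-2}(Z(\hat z)+o(1)).
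$$

We apply (7) at $\hat z$ with $\zeta=z^\lambda$. If the first entry is at least $\kappa$, then the new pair has $d_0\ge\kappa/2$. Otherwise, $p:=|f_\omega'(u)Z(\hat z)|$ satisfies $p-\gamma c\ge\kappa$. For $\ell:=f_\omega\circ F_\lambda$ and unit vectors $h\in\mathbb C$, the chain rule gives
$$
\begin{aligned}
D\ell\,h&=\operatorname{Re}\big(h\,f_\omega'(F_\lambda)H'\big)+O(1),\\
D^2\ell(h,h)&=\operatorname{Re}\big(h^2f_\omega'(F_\lambda)H''\big)+O\big((1+\lambda\tau)^2\big).
\end{aligned}
$$
The coefficients of $h$ and $h^2$ have moduli $\lambda\tau(p+o(1))$ and $\lambda^2\tau(p+o(1))$. The first two derivatives of $|z|^\lambda z$ have norms at most $(\lambda+1)|z|^\lambda$ and $\lambda(\lambda+1)|z|^{\lambda-1}$. Choosing the argument of $h$ suitably in each line, we obtain, for large $\lambda$ and a constant $C$,
$$
d_1\ge\frac\kappa2\lambda\tau-C,\qquad d_2\ge\frac\kappa2\lambda^2\tau-C(1+\lambda\tau)^2 .
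$$
Set $C':=2(C+1)/\kappa$. If $\lambda\tau\ge C'$, then $d_1\ge1$. This proves i). If $b\le\lambda\tau\le C'$, then $d_2\ge\kappa b\lambda/2-C(1+C')^2\ge1$ for large $\lambda$. Hence $\Delta_2>0$ on $\Lambda$.

For ii), choose $\varrho'\in[1/2,1)$ such that the old pair has $\Delta_1>0$ for $\varrho'\le|z|\le1$. At the points of this annulus outside $\Lambda$, the values and first derivatives of the two pairs differ by at most $C''b$, with $C''$ independent of $b$ and $\lambda$. We fix $b$ so small that $\Delta_1$ stays positive there. On $|z|\le\varrho'$, the new pair converges to the old one in $C^2$, so $\Delta_2$ stays positive for $\varrho\le|z|\le\varrho'$. Together with the estimate on $\Lambda$ and with i), this proves ii). ∎

We need two kinds of tests. A test $(G',0,0)$ excludes local minima but permits only very small twists. A test $(G,1,\varepsilon)$ gives uniform estimates wherever the residual is large. The next lemma satisfies both, while the numbers $c$ add up to an amount that does not depend on the current pair. This is what will make $\Phi$ surjective.

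**Lemma 12 (A Round of Twists)** *Let $\varepsilon,\eta>0$. For every sufficiently large $N$, there are $w\in(0,1]$ and a bounded event $G$ with $\mathbb P(G)\ge1-\eta$ and the following property. Let a polynomial pair with $F$ taking values in $E_N$ and a number $\eta'>0$ be given. Then there are a bounded event $G'$ with $\mathbb P(G')\ge1-\eta'$ and a $J\in\mathbb N$ such that one can perform $J$ successive twists, with coefficients in $E_N^{\mathbb C}$ and $c=w^2/J$, whose data are admissible for both $(G',0,0)$ and $(G,1,5\varepsilon)$. The frequency of each twist may be chosen freely after its data.*

**Proof** Let $N$ be so large that $\|y_\omega-y_\omega^N\|\le\varepsilon$ holds with probability at least $1-\eta/2$. Intersect this event with the event from Lemma 9 for $(\varepsilon,1,\eta/2)$ to obtain $G$. Choose $0<w\le\min(\varepsilon,1)$ such that $5w$ is at most the constant from that lemma.

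Let $\Gamma_0:=F|_{\mathbb T}$. Lemma 9 with $Z_0=0$ gives a Laurent polynomial $Z_*$ with $\|Z_*\|\le1$ on $\mathbb T$ such that, for all $\omega\in G$ and $z\in\mathbb T$,
$$
\|R_\omega(\Gamma_0(z))\|\le2\varepsilon\qquad\text{or}\qquad|f_\omega'(\Gamma_0(z))Z_*(z)|\ge5w. \tag{8}
$$
The compact set
$$
\Sigma:=\{\Gamma_0(z)+\operatorname{Re}(\zeta Z_*(z))\mid z\in\mathbb T,\ |\zeta|\le w\}
$$
is a smooth image of a three-dimensional set. Since $\dim S_\omega E_N\ge4$, the set $S_\omega\Sigma$ is a null set in $S_\omega E_N$. By Assumption 5, there is a $\sigma>0$ such that the event $\{\min_\Sigma r_\omega^N\ge2\sigma\}$ has probability at least $1-\eta'/2$.

Let $C\ge1$ bound $\|R_\omega(u)\|$ for $\omega\in G$ and $\operatorname{dist}(u,\Gamma_0(\mathbb T))\le2$, and set $\theta:=\min(\sigma,w/C)$. Apply Lemma 9 again, now with $(\sigma,\theta,\eta'/2)$, and call its constant $w'$. Intersect its event with $\{\min_\Sigma r_\omega^N\ge2\sigma\}$ to obtain $G'$. Choose $J$ such that $a:=w/J\le w'/8$.

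Let $\Gamma_{j-1}$ be the boundary loop after $j-1$ twists, $1\le j\le J$. The second application of Lemma 9, with $\Gamma=\Gamma_{j-1}$ and $Z_0=Z_*$, gives $W_j$ with $\|W_j-Z_*\|\le\theta$ and $\|W_j\|\le2$ on $\mathbb T$. We use the data $Z_j:=aW_j$ and $c:=aw=w^2/J$. Every point $u$ in (7), including $\Gamma_{j-1}(z)$, has the form
$$
u=\Gamma_0(z)+a\sum_{i\le j}\operatorname{Re}(\zeta_iW_i(z)),\qquad|\zeta_i|\le1 .
$$
Therefore $\|u-\Gamma_0(z)\|\le2w$ and $\operatorname{dist}(u,\Sigma)\le w\theta\le\sigma$.

For $\omega\in G'$, it follows that $r_\omega^N(\Gamma_{j-1}(z))\ge\sigma$. Lemma 9 and (3) give $|f_\omega'(u)W_j(z)|\ge w'-4a\ge w'/2$. Thus the data are admissible for $(G',0,0)$.

For $\omega\in G$, the first case in (8) gives $\|R_\omega(u)\|\le4\varepsilon$. In the second case, (3) gives $|f_\omega'(u)W_j(z)|\ge5w-2w-C\theta\ge2w$, so that $|f_\omega'(u)Z_j(z)|-c\ge aw$. Thus the data are admissible for $(G,1,5\varepsilon)$. ∎

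### 5.3 Benign Landscapes with Two Parameters

We can now prove the main result.

**Theorem 13 (Two Parameters Suffice)** *Suppose that Assumption 1 holds, and let $\delta\in(0,1)$. Then there are a real-analytic map $\Psi\colon\mathbb R^2\to E$ and an event $G$ with $\mathbb P(G)\ge1-\delta$ such that the following is true:*

*i) For $\omega\in G$, every stationary point of $L_\omega$ is a nondegenerate saddle point. In particular, $L_\omega$ has no local minima.*

*ii) The family $\{L_\omega\}_{\omega\in G}$ is benign.*

*iii) For every $\omega\in G$ and Lebesgue-almost every initial point, $L_\omega$ tends to zero along the solution of $\dot\alpha=-\nabla L_\omega(\alpha)$.*

*iv) For almost every $\omega\in\Omega$, $L_\omega$ tends to zero along every sequence of $1$-SOSPs $\alpha_j$ with $|\alpha_j|\to\infty$.*

**Proof** In the first four steps, we suppose that Assumption 5 holds.

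*Step 1: The sequence of twists.* For $k=1,2,\dots$, apply Lemma 12 with $\varepsilon=1/(5k)$ and $\eta=2^{-k}\delta/3$. This gives increasing indices $N_k$, numbers $w_k$, and events $\tilde G_k$. The bounded events $G_k:=\bigcap_{j\ge k}\tilde G_j$ increase with $k$, and they satisfy $\mathbb P(G_1)\ge1-\delta/3$ and $\mathbb P(G_k)\to1$. Let $\mathcal T_k$ be the test $(G_k,1,1/k)$. Data that are admissible for $(\tilde G_j,1,1/j)$ are admissible for all $\mathcal T_k$ with $k\le j$.

Choose a unit vector $v\in E_1$ outside the finitely many kernels of $S_\omega|_{E_1}$. By (4) and Assumption 5, $f'_\omega(0)v\ne0$ almost surely. Hence there are $a>0$ and a bounded event $G_0'$ of probability at least $1-\delta/3$ on which $|f_\omega'(0)v|\ge2a$. We start with the pair
$$
F^0(z):=a\operatorname{Re}(z)\,v,\qquad\Phi^0(z):=z .
$$
By (3), it satisfies $|\nabla\ell_\omega|\ge a^2$ on the closed unit disc for $\omega\in G_0'$, so it passes $(G_0',0,0)$ on $[0,1]$.

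We now run stages $k=1,2,\dots$. Stage $k$ consists of $\lceil w_k^{-2}\rceil$ rounds of Lemma 12 with the $k$-th set of constants. In the $j$-th round overall, we take $\eta'=2^{-j}\delta/3$ and call the resulting event $G_j'$. We number all twists consecutively by $t$. We write $(Z_t,c_t)$, $\lambda_t$, $k(t)$, and $(F^t,\Phi^t)$ for the data, frequency, stage, and result of the $t$-th twist, and $\Omega_t$ for the intersection of the events $G_j'$ defined up to that moment. The numbers $c_t$ of each stage add up to at least one, so
$$
\sum_tc_t=\infty . \tag{9}
$$
The event $G:=G_1\cap\bigcap_{j\ge0}G_j'$ has probability at least $1-\delta$.

Define
$$
D_t:=\{|z|^{\lambda_t}\le1/2\},\qquad A_t:=\{1/4\le|z|^{\lambda_t}\le1/2\},
$$
and let $\varrho_k$ be the inner radius of $A_t$ for the first twist $t$ of stage $k$. We choose the frequencies inductively, with $\lambda_t>2\lambda_{t-1}$. Then the annuli $A_t$ are disjoint and the discs $D_t$ exhaust the open unit disc. By Lemma 11, $\lambda_t$ can be taken so large that $(F^t,\Phi^t)$ passes $(\Omega_t,0,0)$ on $[0,1]$, passes $\mathcal T_k$ on $[\varrho_k,1]$ for all $k\le k(t)$, and has $\Delta_1>0$ on $A_t$ for $\mathcal T_{k(t)}$. At the first twist of a stage, the new test is passed by part i) of that lemma. In particular:

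- (a) $\Delta_2>0$ on $D_t$ for the test $(\Omega_t,0,0)$.
- (b) $\Delta_2>0$ on $D_t\cap\{|z|\ge\varrho_k\}$ for the test $\mathcal T_k$, whenever $k\le k(t)$.
- (c) $\Delta_1>0$ on $A_t$ for the test $\mathcal T_{k(t)}$.

By compactness, there is a $b_t>0$ such that (a), (b), and (c) hold for every pair within distance $b_t$ of $(F^t,\Phi^t)$ in $C^2(D_t)$. We take the $b_t$ nonincreasing. Our last requirement is that $\lambda_{t+1}$ be so large that $z^{\lambda_{t+1}}Z_{t+1}(z)$ and $c_{t+1}|z|^{\lambda_{t+1}}z$ have norm at most $2^{-t-1}b_t$ in $C^2(D_t)$.

*Step 2: The limit.* The series
$$
F(z):=F^0(z)+\operatorname{Re}\sum_tz^{\lambda_t}Z_t(z),\qquad\Phi(z):=z\Big(1+\sum_tc_t|z|^{\lambda_t}\Big)
$$
converge locally uniformly in the open unit disc, and $(F,\Phi)$ satisfies (a), (b), and (c) for every $t$. The map $F$ is the real part of a holomorphic map, so it is analytic and harmonic. The map $\Phi$ is analytic because the $\lambda_t$ are even. It preserves rays, and its radial profile has derivative at least one and tends to infinity by (9). Hence $\Phi$ is an analytic diffeomorphism onto $\mathbb R^2$. We set $\Psi:=F\circ\Phi^{-1}$, so that $\ell_\omega=L_\omega\circ\Phi$.

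*Step 3: The landscape.* If $\alpha=\Phi(z)$ is a $\gamma$-SOSP of $L_\omega$, then the chain rule gives
$$
|\nabla\ell_\omega(z)|\le\gamma|D\Phi(z)|,\qquad-\operatorname{eig}_{\min}(\nabla^2\ell_\omega(z))\le\gamma|D\Phi(z)|^2+\gamma|D^2\Phi(z)| . \tag{10}
$$
Suppose that $\gamma\le1$, $\omega\in G_k$, and $|z|\ge\varrho_k$. Then $d_1\le0$ and $d_2\le0$ for the test $\mathcal T_k$, so (b) forces $\|R_\omega(\Psi(\alpha))\|<1/k$. Almost every $\omega$ lies in $G_k$ for all large $k$, and iv) follows.

On the compact disc $|z|\le\varrho_k$, condition (a) shows that the larger of the two left-hand sides in (10) is bounded below by a positive constant, uniformly in $\omega\in G$. For small $\gamma$, the image of this disc therefore contains no $\gamma$-SOSP of any $L_\omega$ with $\omega\in G$. Since $G\subset G_k$, this proves ii).

By (a), the Hessian of $\ell_\omega$, $\omega\in G$, has a negative eigenvalue at every stationary point. Since $F$ is harmonic, the trace of this Hessian is $\|S_\omega\partial_1F\|^2+\|S_\omega\partial_2F\|^2\ge0$. The other eigenvalue is thus positive. At corresponding stationary points, the Hessians of $\ell_\omega$ and $L_\omega$ are congruent, and i) follows.

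*Step 4: Gradient flow.* Let $\omega\in G$. Trajectories exist for all times $s\ge0$ because $|\alpha(s)-\alpha(0)|^2\le sL_\omega(\alpha(0))$. By i), the stationary points are isolated, so every bounded trajectory converges to one of countably many nondegenerate saddle points. By the stable manifold theorem, the initial points of bounded trajectories lie on countably many smooth curves, which form a null set.

Consider an unbounded trajectory, and suppose that $\|R_\omega(\Psi(\alpha))\|\ge1/k$ holds along it for some $k$. The trajectory crosses the disjoint annuli $\Phi(A_t)$ for all large $t$. If $k(t)\ge k$, then (c) gives $|\nabla\ell_\omega|>|D\Phi|$, and hence $|\nabla L_\omega|>1$, during the crossing. The loss therefore drops by at least the width of $\Phi(A_t)$. If $s_1<s_2$ are the radii of $A_t$, this width is at least $c_t(s_2/2-s_1/4)\ge c_t/8$. By (9), the total drop is infinite, which is impossible. This proves iii).

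*Step 5: Removal of Assumption 5.* Choose a finite or infinite sequence of unit vectors $e_j$ such that each $E_N$ is spanned by an initial segment. Let $U:=\sum_j2^{-j}\xi_je_j$, where the $\xi_j$ are uniformly distributed on $[0,1]$ and independent of each other and of $\omega$. On the product space, the labels $y_\omega-S_\omega U$ satisfy Assumption 5. Indeed, condition on $\omega$ and on all $\xi_j$ outside the initial segment belonging to $E_N$. The projected label is then the image of the remaining $\xi_j$ under an affine surjection onto $S_\omega E_N$.

Steps 1 to 4 give a map $\Psi$ and an event for these labels. By Fubini's theorem, there is a value of $(\xi_j)$ for which the section of this event has probability at least $1-\delta$ and the section of the null set in iv) is a null set. Since $S_\omega\Psi-(y_\omega-S_\omega U)=S_\omega(\Psi+U)-y_\omega$, the scheme $\Psi+U$ has all the asserted properties. ∎

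**Remark 14** Let $\omega\in G$.

- There are no spurious basins. Every connected component of a set $\{L_\omega<c\}$ is open, so by iii) the infimum of the loss on it is zero.
- The infimum is not attained. For labels with a density on $\mathbb R^n$ this is unavoidable, since a smooth surface is a null set.
- Weight decay restores the existence of minimizers without introducing bad ones at bounded objective values. By ii) and Lemma 4, for all $M,\varepsilon>0$ and all sufficiently small $\nu$, every local minimizer of $L_\omega+\frac\nu2|\cdot-\beta|^2$ with objective value at most $M$ has loss at most $\varepsilon$. The threshold for $\nu$ does not depend on $\omega\in G$ or $\beta$.

### 5.4 What Cannot Be Avoided

In this subsection, $\Psi\in C^2(\mathbb R^m,\mathbb R^n)$ is arbitrary, $m<n$, and $L_y:=\frac12|\Psi-y|^2$.

**Proposition 15 (Sharpness of Theorem 13)**

*i) There is a nonempty open set of vectors $y$ for which $L_y$ has a local minimizer with positive loss.*

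*ii) If $m=1$, then the vectors $y$ for which $\inf L_y=0$ and no such minimizer exists form a null set.*

**Proof** Near a point where $D\Psi$ has maximal rank, the rank is constant. Hence there is an open set $U\ne\emptyset$ such that $\mathcal M:=\Psi(U)$ is an embedded submanifold of dimension at most $m$. Choose $p\in\mathcal M$ and $\rho>0$ such that $\mathcal M\cap\{|y-p|\le3\rho\}$ is compact. For $y$ in the nonempty open set $\{|y-p|<\rho\}\setminus\mathcal M$, the distance to $\mathcal M$ is positive and attained. This proves i).

In ii), suppose that $y$ does not belong to the null set $\Psi(\mathbb R)$. Then $L_y$ has no local minimizer at all and tends to zero along a sequence that diverges, say, to $+\infty$. If $L_y(\alpha)$ did not tend to zero as $\alpha\to+\infty$, there would be points $\alpha_1<\alpha_2<\alpha_3$ with $L_y(\alpha_2)<\min(L_y(\alpha_1),L_y(\alpha_3))$, and hence a local minimizer. Thus $y$ is one of at most two limits of $\Psi$ at $\pm\infty$. ∎

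Next, we show that the second-order condition in Definition 3 cannot be dropped.

**Theorem 16 (Stationary Points for Almost All Labels)** *For all $y$ outside a closed null set, there is a sequence $\alpha_j$ such that $\nabla L_y(\alpha_j)\to0$ and $L_y(\alpha_j)$ converges to a positive real number.*

**Proof** Let $\mathcal G$ be the set of all $y$ without such a sequence. For $y\in\mathcal G$, the gradient is bounded away from zero on every set $\{a\le L_y\le b\}$ with $0<a<b<\infty$. Fix $r>0$ and let $U:=\{|\Psi-y|<r\}$. Gradient flow preserves $U$ and carries every compact set into $U$ in finite time. In particular, $U\ne\emptyset$.

Every continuous map from the boundary of a simplex into $U$ extends to a map of the simplex into $U$. To see this, extend it into $\mathbb R^m$ and apply the flow for a continuously varying time. We take this time to be zero on the boundary and sufficiently large on the compact set of points that are mapped outside $U$.

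Let $\Sigma\subset\mathbb R^n$ be an $m$-dimensional sphere of radius $\rho$, and set $\eta:=\rho/(4m+4)$. Suppose that every point of $\Sigma$ has distance less than $\eta$ from $\mathcal G$. Triangulate $\Sigma$ with simplices of diameter at most $\eta$. We construct a continuous map $g\colon\Sigma\to\mathbb R^m$ with
$$
|\Psi(g(p))-p|<4(j+1)\eta\qquad\text{for all }p\text{ in the }j\text{-skeleton}.
$$
For $j=0$, this is possible because the sets $U$ are nonempty. Given a $j$-simplex with $j\ge1$, choose $y\in\mathcal G$ within $2\eta$ of all its points. Then $g$ maps its boundary into $\{|\Psi-y|<(4j+2)\eta\}$. We extend $g$ within this set and obtain the required bound.

By the Borsuk–Ulam theorem, $g$ takes the same value at two antipodal points. This gives $2\rho<8(m+1)\eta=2\rho$, a contradiction. Thus every such sphere contains the center of an open ball of radius $\rho/(4m+4)$ that misses $\overline{\mathcal G}$. Consequently, $\overline{\mathcal G}$ has no Lebesgue density point and is a null set. ∎

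Finally, expressiveness does force many spurious local minima on average. We write $B^n_r$ for the closed ball of radius $r$ about the origin of $\mathbb R^n$.

**Theorem 17 (Mean Number of Spurious Local Minima)** *Let $q:=m(m+3)/2<n$ and $\varepsilon\in(0,1]$. Suppose that $\operatorname{dist}(y,\Psi(\mathbb R^m))<\varepsilon$ for all $y\in B_5^n$. Let $(y,\beta)$ be uniformly distributed on $B_5^n\times B_1^m$. Let $\mathcal N_\nu$ be the number of strict local minimizers of $J:=L_y+\frac\nu2|\cdot-\beta|^2$ with $L_y\ge1/2$ and $J\le5$. For all sufficiently small $\nu>0$, these minimizers are spurious and*
$$
\mathbb E\,\mathcal N_\nu\ge5^{-n}\varepsilon^{-(n-q)} .
$$

**Proof** By compactness, $\min J<\varepsilon^2/2$ holds for all $(y,\beta)\in B_5^n\times B_1^m$ if $\nu$ is small. The counted minimizers are then spurious.

Write $v:=y-\Psi(\alpha)$. A point $\alpha$ is stationary for $J$ if and only if
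$$
\beta=b(\alpha,v):=\alpha-\nu^{-1}D\Psi(\alpha)^\top v .
$$
For fixed $y$, the derivative of $\alpha\mapsto b(\alpha,y-\Psi(\alpha))$ is
$$
H(\alpha,v):=\nu^{-1}\nabla^2J(\alpha)=\mathrm{Id}+\nu^{-1}\big(D\Psi^\top D\Psi-(v,D^2\Psi)\big).
$$
For a Borel set $W\subset\mathbb R^n$, count the stationary points with $H\succ0$, $|\Psi(\alpha)|\le2$, $\nu|\alpha-\beta|^2\le1$, and $v\in W$. Let $I(W)$ be the integral of this number over $(y,\beta)\in\mathbb R^n\times B_1^m$. The area formula and Fubini's theorem give
$$
I(W)=\int_{\{|\Psi|\le2\}}\int_W\det H\cdot\mathbf 1\big[H\succ0,\ |b|\le1,\ \nu|\alpha-b|^2\le1\big]\,dv\,d\alpha .
$$

For fixed $\alpha$, the integrand depends only on the projection $v'$ of $v$ onto a $q$-dimensional subspace that contains all first and second partial derivatives of $\Psi$ at $\alpha$. Write $v=v'+v''$, and set $W_1:=\{|v|\le\varepsilon\}$ and $W_2:=\{1\le|v|\le3\}$. If $|v'|\le\varepsilon$, then the fiber of $W_1$ over $v'$ lies in $\{|v''|\le\varepsilon\}$, and the fiber of $W_2$ contains $\{1\le|v''|\le2\}$. Hence
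$$
I(W_2)\ge\varepsilon^{-(n-q)}I(W_1).
$$

For each $y\in B_1^n$ and almost every $\beta\in B^m_1$, Sard's theorem shows that a global minimizer of $J$ has $H\succ0$. It is then counted in $I(W_1)$, so $I(W_1)\ge|B_1^n|\,|B_1^m|$. Every point counted in $I(W_2)$ has $|y|\le5$, $L_y\ge1/2$, and $J\le5$. Division by $|B_5^n|\,|B_1^m|$ completes the proof. ∎

For a conic scheme with the error bound $\Theta$ of Christof (2021), every $\varepsilon\in(5\sqrt\Theta,1]$ may be used. Theorem 17 thus bounds the mean number of spurious local minima from below in terms of $\Theta$, $m$, and $n$ alone.

## 6. Application to Concrete Training Problems

### 6.1 Fixed Inputs and Targets in Function Spaces

The first corollary covers (1) with fixed inputs, where $Y=\mathbb R^n$. It also covers population losses, where $Y$ is an $L^2$-space over a domain of any dimension.

**Corollary 18 (A Space-Filling Surface with a Benign Landscape)** *Let $\mu$ be a Borel probability measure on a separable Hilbert space $Y$ with $\dim Y\ge4$, and let $\delta\in(0,1)$. There are a real-analytic map $\Psi\colon\mathbb R^2\to Y$ with dense image and a compact set $C$ with $\mu(C)\ge1-\delta$ such that the losses $L_y=\frac12\|\Psi-y\|^2$, $y\in C$, have properties i), ii), and iii) of Theorem 13.*

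**Proof** Let $\mathbb P$ be the average of $\mu$ and a probability measure with full support. Apply Theorem 13 with $\Omega=E=Y$, $y_\omega=\omega$, $S_\omega=\mathrm{Id}$, and $\delta/4$. Then $\mu(G)\ge1-\delta/2$, and inner regularity gives $C\subset G$.

To prove density, fix $y_0\in G$ and a sequence $\beta_j$ with $\Psi(\beta_j)\to y_0$. Since $L_{y_0}$ has no minimizer, $|\beta_j|\to\infty$. For any $y$, the numbers $L_y(\beta_j)$ are bounded by some $M\ge1$. Apply Lemma 4 with $\nu=1/(2M)$ and $\beta=\beta_j$ to a global minimizer. This gives $1$-SOSPs $\alpha_j$ of $L_y$ with $|\alpha_j-\beta_j|\le2M$. By iv), $\Psi(\alpha_j)\to y$ for $\mathbb P$-almost every $y$, and these $y$ are dense. ∎

This scheme has $\Theta=0$ and satisfies the improved expressiveness condition II of Christof (2021). It is not claimed to be conic. If $n\ge6$ and $\mu$ is uniform on $B_5^n$, then Remark 14 and Theorem 17 both apply to it. For small $\nu$, we have $\mathcal N_\nu=0$ with probability at least $1-\delta$, although $\mathbb E\,\mathcal N_\nu\to\infty$ as $\nu\to0$.

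The randomness can also be moved from the labels to the scheme.

**Corollary 19 (Arbitrary Labels and a Random Offset)** *Let $n\ge4$, $M>0$, and $\delta\in(0,1)$, and let $U$ be uniformly distributed on $B_M^n$. There is a real-analytic $\Psi\colon\mathbb R^2\to\mathbb R^n$ such that, for every $y\in B_M^n$, the loss $\frac12|\Psi+U-y|^2$ has properties i), ii), and iii) of Theorem 13 with probability at least $1-\delta$.*

**Proof** Apply Corollary 18 with $2^{-n}\delta$ to the uniform distribution $\mu$ on $B_{2M}^n$. The law of $y-U$ is bounded by $2^n\mu$. ∎

### 6.2 Random Inputs

We return to (1) in the case where the scheme has to be fixed before the inputs are known.

**Corollary 20 (Random Training Sets)** *Let $d\ge1$, $n\ge4$, and $\delta\in(0,1)$. Let the training set $\{(x_k,y_k)\}_{k=1}^n$ have any distribution on $(\mathbb R^d\times\mathbb R)^n$ under which the inputs are almost surely pairwise distinct. Then there is a continuous $\psi\colon\mathbb R^2\times\mathbb R^d\to\mathbb R$, real-analytic in its first argument, such that the loss in (1) has properties i), ii), and iii) of Theorem 13 on an event of probability at least $1-\delta$.*

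**Proof** Choose a dense sequence in $\mathbb R$ that contains no atom of any input coordinate. Remove sufficiently small open intervals around its members from a sufficiently large compact interval. This leaves a compact, nowhere dense set $K$ such that all inputs lie in $X:=K^d$ with probability at least $1-\delta/3$.

The set $X$ is compact and totally disconnected. It therefore has a refining sequence of finite partitions into relatively open and closed sets whose diameters tend to zero. After omitting finitely many partitions, the inputs lie in $n$ different cells of the first one with probability at least $1-2\delta/3$. We condition on this event.

Let $E:=C(X)$, and let $E_N$ consist of the functions that are constant on the cells of the $N$-th partition. Let $Y:=\mathbb R^n$ with $\|y\|^2=\frac1n\sum_ky_k^2$, and let $S_\omega u:=(u(x_k))_{k=1}^n$. Then $\|S_\omega\|\le1$ and $S_\omega E_1=Y$. The restriction $S_\omega|_{E_N}$ depends only on which cells contain the inputs. Thus Assumption 1 holds, and Theorem 13 with $\delta/3$ gives a map $\Psi\colon\mathbb R^2\to C(X)$. Composing it with a bounded linear extension operator $C(X)\to C_b(\mathbb R^d)$, which exists by Dugundji (1951), yields $\psi$. ∎

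## 7. Final Remarks

Whether expressiveness must be paid for with a bad landscape depends on how the question is posed. The answer is yes for first-order stationarity, for worst-case labels, and for the mean number of spurious local minima. It is no for local minima, basins, and the convergence of gradient flow on typical data, because all failures can be concentrated on a set of arbitrarily small probability. A proof that spurious local minima are typical therefore has to use more about a scheme than its analyticity, its number of parameters, and its approximation power.

Our schemes are not proposed for practical use. They depend on the data distribution and on $\delta$, they are not standard neural networks, and their frequencies $\lambda_t$ grow very quickly. We obtain no bound on the precision or the number of discrete steps that training requires, so there is no conflict with computational hardness results. It remains open how poorly conditioned a two-parameter scheme with a benign landscape has to be.
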